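\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\troot}{t_{\mathrm{root}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Global optimality on the Hierarchical Tucker manifold -- applications to Gramian-regularized tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
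In this work, we describe the limits of line-search methods on the \emph{Hierarchical Tucker} (HT) manifold for the Gramian-regularized completion problem of Da Silva and Herrmann, who showed that the gradients tend to zero. Although the regularizer is rotation invariant, it bounds the slices of every critical point in terms of the data. Hence, from any starting point and even for overestimated ranks, the error of the limit on the full tensor is close to its error on the samples, once the number of random samples is a large multiple of the mode size $N$. For noisy low-rank data and $O(N\log N)$ samples, exactly one critical point has well-conditioned Gramians. It is the global minimizer, and the iterates converge to it linearly from every start below an energy threshold, which is sharp. The order, ranks and conditioning are held fixed in these counts. Our hypotheses are deterministic and cover seismic acquisition with missing receivers, for which we also construct a starting point below the threshold.
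\end{abstract}
\maketitle

\section{Introduction}
Tensor completion asks for an array $\Y\in\mathbb{R}^{n_1\times\dots\times n_d}$, $d\ge2$, given its entries $b=P_\Omega\Y$ on a small index set $\Omega$. One way to proceed is to fit these entries by an element $\X=\phi(x)$ of the manifold $\HT$ of tensors of fixed hierarchical rank, where $x$ denotes the HT parameters. Da Silva and Herrmann \cite{DH} apply a Riemannian conjugate gradient (CG) method to
\begin{equation}\label{eq:f}
f(x)=\frac12\|P_\Omega\phi(x)-b\|_2^2+\lambda^2\sum_{t\in T\setminus\troot}\big(\tr G_t+\tr G_t^{-1}\big).
\end{equation}
Here $T$ is the dimension tree, and the eigenvalues of the Gramian $G_t$ are the squared nonzero singular values of the matricization $X^{(t)}$. Their main theorem \cite[Thm.~1]{DH} states that the Riemannian gradients of the iterates tend to zero when $\lambda>0$.

That conclusion does not say which critical point is approached, nor whether it predicts the missing entries. The experiments in \cite{DH} indicate that the regularizer reduces overfitting, and recovery guarantees are left there as an open problem. In this work, we strengthen the theorem, for the same objective, so that it addresses both questions.

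\subsection{Previous Work}
Below, $N=\max_j n_j$ and $K$ is the largest rank parameter.

The regularizer in \eqref{eq:f} and the accompanying compactness argument go back to Vandereycken \cite{V} for matrices and to Kressner, Steinlechner and Vandereycken \cite{KSV} for Tucker tensors. Convergence of the whole sequence is usually derived from the \L ojasiewicz inequality \cite{AMA,SU}. More recent methods reach stationary points on sets of tensors of bounded rank \cite{GPY}. These results do not distinguish good critical points from bad ones.

Recovery guarantees for tensor manifolds are local. For the HT format, Rauhut, Schneider and Stojanac \cite{RSS} prove local convergence under a restricted isometry hypothesis. For Tensor Trains, Budzinskiy and Zamarashkin \cite{BZ} need only $O(N\log N)$ entries, but their radius of convergence shrinks with the sampling rate. Cai, Li and Xia \cite{CLX} obtain a much larger radius from about $N^{d/2}$ entries by trimming each iterate. For third-order Tucker tensors and about $N^{3/2}$ entries, Xia and Yuan \cite{XY} prove uniqueness of the critical point in an incoherent neighbourhood of the solution, and Wang, Chen and Wei \cite{WCW} show that incoherence persists from a spectral start.

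Among global results, the closest to ours is that of Furman, W\"aldchen, Bei and Hodgkinson \cite{FWBH}. For a \emph{fully observed} tensor that a tree network represents exactly, they show that all nonoptimal critical points are rank deficient. Part (c) of our theorem is a quantitative counterpart for sparse, noisy observations. In matrix completion, Ge, Lee and Ma \cite{GLM} deduce incoherence from the first-order conditions of an objective with an explicit penalty on large rows. We borrow this idea, as well as the strategy of comparing sampled and fully observed landscapes \cite{MBM}. Generalization bounds that are linear in $N$, for random or expander sampling, are known for estimators constrained by a max-quasinorm or an atomic norm \cite{GhPY,HZ}. The objective \eqref{eq:f} has no such constraint, and its regularizer cannot tell a flat tensor from a spiky one.

\subsection{Contributions and Organization}
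Our main result is Theorem~\ref{thm:main}. Its part (a), convergence of the iterates to a single point, is a standard argument that we include for completeness. The new content is the following description of \emph{all} critical points of \eqref{eq:f}.
\begin{itemize}
\item No critical point overfits. For any bounded $\Y$ and any ranks, the difference between the full and the sampled error is controlled by $\Delta^{1/d}$, where $\Delta$ is a discrepancy of $\Omega$. The exponent is sharp.
\item For noisy low-rank data and $O(N\log N)$ samples, a critical point whose Gramians are not nearly singular is the unique global minimizer. The Gramians, which the algorithm computes anyway, therefore certify global optimality.
\item All other critical points lie above an explicit energy threshold with a sharp constant. From any start below it, the iterates converge linearly to the global minimizer. The start may be coherent and may depend on $\Omega$.
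\end{itemize}
Section~\ref{sec:geom} contains the geometric estimates. In Section~\ref{sec:opt} we analyze the regularizer and prove the theorem. Section~\ref{sec:ex} treats missing points and missing receivers and gives the sharpness examples.

\section{Notation}
Tensors are written in bold and regarded as functions of $z=(z_1,\dots,z_d)$. A \emph{slice} is obtained by fixing one coordinate. Products and powers of tensors are entrywise. We put $n=\prod_j n_j$ and write $\av$ for the mean of the entries of a vector or tensor. We use the normalized quantities $\langle\X,\Y\rangle=\av(\X\Y)$ and $\|\X\|=\av(\X^2)^{1/2}$, and likewise for vectors. The Euclidean norm is $\|\cdot\|_2$.

\subsection{Matricization}
The dimension tree $T$ is a binary tree of subsets of $\{1,\dots,d\}$. Its root is the full set, its leaves are the singletons, and each other node $t$, as well as the root, is the disjoint union of its children $t_l,t_r$. Let $T'=T\setminus\troot$ and $q=|T'|=2d-2$. The matrix $X^{(t)}$ has rows indexed by the modes in $t$ and columns by the remaining modes. We set $X^{[t]}=n^{-1/2}X^{(t)}$, so that $\|X^{[t]}\|_F=\|\X\|$. We assume that
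\[
\HT=\{\X:\operatorname{rank}X^{(t)}=k_t\text{ for all }t\in T'\},\qquad 1\le k_t\le K,
\]
is nonempty. With $\sigma_a$ denoting the $a$th singular value, define on $\HT$
\[
s(\X)=\min_{t\in T'}\sigma_{k_t}(X^{[t]}),\qquad R(\X)=\sum_{t\in T'}\sum_{a\le k_t}\sigma_a(X^{[t]})^{-2}.
\]
Thus $n\,s(\X)^2$ is the smallest eigenvalue of any Gramian.

\subsection{Sampling}
Fix a nominal sampling rate $p\in[1/n,1]$, for instance $|\Omega|/n$, and let $\W=p^{-1}1_\Omega$. Then $2f(x)/(pn)=F(\phi(x))$, where
\begin{equation}\label{eq:F}
F(\X)=\av\big(\W(\X-\Y)^2\big)+\delta\|\X\|^2+\beta R(\X),\qquad
\delta=\frac{2q\lambda^2}{p},\quad \beta=\frac{\delta}{qn^2}.
\end{equation}
Except in Theorem~\ref{thm:main}(a), we assume throughout that
\begin{equation}\label{eq:standing}
0<\delta\le1,\qquad \|\Y\|_\infty\le1 .
\end{equation}
The second condition is a normalization. Dividing $\X$ and $\Y$ by $a>1$ replaces $\beta$ by $\beta/a^4$, and our estimates use only $0<\beta\le\delta/(qn^2)$.

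We measure the quality of $\Omega$ by the cut norm and by a spectral quantity for pairs of modes:
\begin{align*}
\|\V\|_\square&=\max\{|\langle\V,\A\rangle| : \A=h_1\otimes\dots\otimes h_d,\ \|\A\|_\infty\le1\},\\
\gamma(\W)&=\max_{j\ne l}\ \max_{\|h\|,\|h'\|\le1}\big|\av\big((\W-1)\,h(z_j)\,h'(z_l)\big)\big| .
\end{align*}

\begin{defn}
Let $\X^*\in\HT$ with $\|\X^*\|_\infty\le1$. The data are \emph{$\eps$-representative} for $\X^*$ if every slice of $\W$ has mean at most $2$ and
\[
\max\{\|\W-1\|_\square,\ \|\W\Y-\X^*\|_\square,\ \gamma(\W),\ 1/n\}\le\eps .
\]
\end{defn}
This allows small model errors, and also random noise as large as the signal; see Section~\ref{sec:random}.

\section{Riemannian Geometry of the HT Format}\label{sec:geom}
\subsection{Tangent space}
The parameters $x$ consist of matrices $U_t\in\mathbb{R}^{n_t\times k_t}$ at the leaves and $B_t\in\mathbb{R}^{k_{t_l}k_{t_r}\times k_t}$ at the other nodes, with $k_{\troot}=1$. The recursion $U_t=(U_{t_l}\otimes U_{t_r})B_t$ defines the polynomial map $\phi(x)=U_{\troot}$. The parameters are \emph{orthogonal} if each of them, except at the root, has orthonormal columns. A variation of them is \emph{horizontal} if, at each $t\in T'$, its columns are orthogonal to those of the parameter.

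We use the following facts from \cite{UV}. The set $\HT$ is an embedded submanifold. Each $\X\in\HT$ has orthogonal parameters $x$, and $D\phi(x)$ maps the horizontal variations isomorphically onto $\mathcal{T}_\X\HT$. In particular, $\zeta\mapsto\phi(x+\zeta)$, for small horizontal $\zeta$, is a real-analytic local parametrization. We write $P_\X$ for the orthogonal projection onto $\mathcal{T}_\X\HT$, $P_\X^\perp=I-P_\X$, and $\grad$ for the gradient on $\HT$ with respect to $\langle\cdot,\cdot\rangle$.

Let $\cU_t=\cU_t(\X)$ and $\cV_t=\cV_t(\X)$ be the column and row spaces of $X^{(t)}$. Put $\widehat\cU_t=\mathbb{R}^{n_t}$ at a leaf and $\widehat\cU_t=\cU_{t_l}\otimes\cU_{t_r}$ otherwise, so that $\cU_t\subset\widehat\cU_t$. Let $Q_t$ and $\widehat Q_t$ be the orthogonal projections onto these spaces, acting on the modes in $t$. Varying the parameter at $t$ alone shows that $\widehat\cU_t\otimes\cV_t\subset\mathcal{T}_\X\HT$. The horizontal variations give
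\begin{equation}\label{eq:tangent}
\mathcal{T}_\X\HT=\widehat\cU_{\troot}\oplus\bigoplus_{t\in T'}(\widehat\cU_t\ominus\cU_t)\otimes\cV_t .
\end{equation}
This sum is orthogonal. Indeed, if $t'$ is a proper descendant of $t$ or is disjoint from $t$, then $Q_{t'}$ fixes the summand of $t$ and annihilates that of $t'$.

\subsection{Secants and tangents}
Let $\X,\Z\in\HT$ and $t\in T'$. Then
\begin{equation}\label{eq:subspace}
\operatorname{dist}(v,\cU_t(\X))\le\frac{\|\X-\Z\|}{s(\Z)}\|v\|\qquad\text{for }v\in\cU_t(\Z),
\end{equation}
and the same holds for row spaces. To see this, write $v=Z^{[t]}w$ with $\|w\|_2\le\|v\|_2/s(\Z)$ and compare $v$ with $X^{[t]}w$.

\begin{proposition}\label{prop:secant}
For all $\X,\Z\in\HT$, the difference $\E=\X-\Z$ satisfies
\begin{align}
\|P_\X^\perp\E\|&\le\|\E\|^2/s(\Z),\label{eq:curv}\\
\big(s(\X)-\|P_\X\E\|\big)\,\|\E\|&\le\|\Z\|\,\|P_\X\E\|.\label{eq:global}
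\end{align}
\end{proposition}
\begin{proof}
Let $c$ be the smallest cosine of a principal angle between $\cV_t(\X)$ and $\cV_t(\Z)$, over all $t\in T'$. These spaces have equal dimensions, so projecting from either one onto the other retains at least the fraction $c$ of the norm. We have
\[
\|(I-Q_t)\E\|^2=\|(I-\widehat Q_t)\E\|^2+\|(\widehat Q_t-Q_t)\E\|^2 .
\]
The first term on the right vanishes at a leaf. At any other node it is at most $\|(I-Q_{t_l})\E\|^2+\|(I-Q_{t_r})\E\|^2$. Descending from the root, we obtain
\[
\|\E\|^2\le\|\widehat Q_{\troot}\E\|^2+\sum_{t\in T'}\|(\widehat Q_t-Q_t)\E\|^2 .
\]
The rows of $(\widehat Q_t-Q_t)E^{(t)}=-(\widehat Q_t-Q_t)Z^{(t)}$ lie in $\cV_t(\Z)$. Projecting them onto $\cV_t(\X)$ gives the $t$-component of $P_\X\E$ in \eqref{eq:tangent}. Therefore
\begin{equation}\label{eq:cos}
\|P_\X\E\|\ge c\|\E\|.
\end{equation}
By \eqref{eq:subspace}, $\sqrt{1-c^2}\le\|\E\|/s(\Z)$, which proves \eqref{eq:curv}.

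Next let $v\in\cV_t(\X)$ with $\|v\|_2=1$, and let $v'$ be its projection onto $\cV_t(\Z)$. Since $\cU_t\otimes\cV_t$ is tangent at $\X$, we have $\|Q_tE^{[t]}v\|_2\le\|P_\X\E\|$. Hence
\[
s(\X)-\|P_\X\E\|\le\|Q_tZ^{[t]}v\|_2\le\|\Z\|\,\|v'\|_2 .
\]
Minimizing over $v$ and $t$ gives $s(\X)-\|P_\X\E\|\le c\|\Z\|$. Together with \eqref{eq:cos}, this proves \eqref{eq:global}.
\end{proof}

\begin{remark}
Bounds like \eqref{eq:curv}, with constants that grow with $d$, appear in \cite{LRSV,BZ}. When $P_\X\E=0$, inequality \eqref{eq:global} gives $\X=\Z$, which is the phenomenon found in \cite{FWBH}.
\end{remark}

\section{Optimization}\label{sec:opt}
\subsection{Line search}\label{sec:ls}
We extend $f$ to nonorthogonal parameters through $\phi$, with $f=+\infty$ where a rank drops. Let $x_i$ be orthogonal parameters, and let $g_i$ be the horizontal vector with $g_i^T\zeta=Df(x_i)[\zeta]$ for all horizontal $\zeta$. This is the Riemannian gradient used in \cite{DH}. If $g_i=0$, the sequence stays at $x_i$. Otherwise $x_{i+1}$ is the reorthogonalization of $x_i+\alpha_i\eta_i$, where $\alpha_i>0$, $\eta_i\ne0$ is horizontal, and
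\begin{equation}\label{eq:ls}
\begin{gathered}
f(x_i+\alpha_i\eta_i)\le f(x_i)+\sigma\alpha_ig_i^T\eta_i,\qquad
f(x_i+\alpha_i\eta_i)\le f(x_i+\theta^{-1}\alpha_i\eta_i),\\
-g_i^T\eta_i\ge\kappa\|g_i\|_2\|\eta_i\|_2,
\end{gathered}
\end{equation}
for fixed $\sigma,\theta,\kappa\in(0,1)$.

The first two conditions are imposed by the CG method \cite[Alg.~4]{DH}. Its restart rule ensures that $\eta_i=-g_i$ or that $-g_i^T\eta_i$ exceeds a fixed constant. The third condition therefore holds if the directions stay bounded, and it can always be enforced by a restart. Some safeguard of this kind is implicit in \cite{DH}, where the proof invokes \cite[Thm.~4.3.1]{AMS}, a result for gradient-related directions.

\subsection{Regularization}
For $\X\in\HT$ with thin SVD $X^{[t]}=U\Sigma V^T$, let $\Gamma_t$ be the tensor with $\Gamma_t^{[t]}=U\Sigma^{-3}V^T$, and put $\Gamma(\X)=\sum_{t\in T'}\Gamma_t$. Each $\Gamma_t$ is tangent at $\X$, so $\grad R=-2\Gamma$ and
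\begin{equation}\label{eq:grad}
\tfrac12\grad F(\X)=P_\X\Psi(\X)-\beta\Gamma(\X),\qquad \Psi(\X)=\W(\X-\Y)+\delta\X .
\end{equation}

\begin{proposition}\label{prop:barrier}
If $\X,\X'\in\HT$ and $s(\X),s(\X')\ge s>0$, then
\[
\frac{R(\X)^{3/2}}{qK}\le\|\Gamma(\X)\|\le\frac{q\sqrt K}{s^3},\qquad
\|\Gamma(\X')-\Gamma(\X)\|\le\frac{9q}{s^4}\|\X'-\X\| .
\]
\end{proposition}
\begin{proof}
We obtain $\Gamma_t$ from $\X$ by applying $U\Sigma^{-4}U^T$ to the modes in $t$, or equally $V\Sigma^{-4}V^T$ to the other modes. Two distinct nodes are disjoint or nested, so we can choose their two operators to act on disjoint sets of modes. The operators then commute and are positive semidefinite, whence $\langle\Gamma_t,\Gamma_{t'}\rangle\ge0$. By H\"older's inequality,
\[
\|\Gamma(\X)\|^2\ge\sum_{t,a}\sigma_a(X^{[t]})^{-6}\ge R(\X)^3/(qK)^2 .
\]
The upper bound is the triangle inequality.

For the last claim, put $M=X^{[t]}$, $\tilde M=X'^{[t]}$ and $E=\tilde M-M$. Wedin's identity \cite{W},
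\[
\tilde M^\dagger-M^\dagger=-\tilde M^\dagger EM^\dagger+\tilde M^\dagger(\tilde M^\dagger)^TE^T(I-MM^\dagger)+(I-\tilde M^\dagger\tilde M)E^T(M^\dagger)^TM^\dagger,
\]
gives $\|\tilde M^\dagger-M^\dagger\|_F\le3s^{-2}\|E\|_F$. Now use $\Gamma_t^{[t]}=(M^\dagger)^TM^\dagger(M^\dagger)^T$.
\end{proof}

Rescaling slices does not change any rank. Testing criticality against such rescalings gives the estimate on which the rest of the paper depends.

\begin{proposition}\label{prop:slice}
Let $\X$ be a critical point of $F$ and put $\rho=\beta R(\X)$. Let $\D$ be the indicator of $\{z_j\in S\}$, for any mode $j$ and any set $S$. Then
\begin{equation}\label{eq:slice}
\av\Big(\D\big[\W\X^2+\W(\X-\Y)^2+2\delta\X^2\big]\Big)\le\av(\D\W)+2\rho .
\end{equation}
If $\av\W\le2$, then $\rho\le\rho_0:=4\sqrt d\,Kn^{-1/3}$.
\end{proposition}
\begin{proof}
For $u\ge0$, each matricization of $\X_u=(1+u\D)\X$ is that of $\X$ multiplied on one side by a diagonal matrix with entries in $[1,1+u]$. Hence $\X_u\in\HT$ and $R(\X_u)\ge(1+u)^{-2}R(\X)$. The derivative of $F(\X_u)$ vanishes at $u=0$, so
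\[
2\av\big(\D\W\X(\X-\Y)\big)+2\delta\av(\D\X^2)\le2\rho .
\]
Since $2\X(\X-\Y)=\X^2+(\X-\Y)^2-\Y^2$ and $\Y^2\le1$, we get \eqref{eq:slice}.

By Proposition~\ref{prop:barrier}, \eqref{eq:grad}, and \eqref{eq:slice} with $\D=1$,
\[
\frac{\beta^2R(\X)^3}{(qK)^2}\le\|\Psi(\X)\|^2\le\frac2p\av\big(\W(\X-\Y)^2\big)+2\delta^2\|\X\|^2\le4n(1+\rho).
\]
Thus $\rho^3\le y\max\{1,\rho\}$ with $y=16dK^2/n$, and $\rho\le\max\{y^{1/3},y^{1/2}\}\le\rho_0$.
\end{proof}

For a reference tensor $\V$, define
\[
e_\V(\X)=\langle\W-1,\X^2\rangle-2\langle\W\Y-\V,\X\rangle .
\]
Up to a term independent of $\X$, this is $\av(\W(\X-\Y)^2)-\|\X-\V\|^2$. The next bound needs no lower bound on $s(\X)$.

\begin{proposition}\label{prop:uniform}
Suppose that $\|\V\|_\infty\le1$ and that $\Delta\in(0,1]$ bounds both $\|\W-1\|_\square$ and $\|\W\Y-\V\|_\square$. Then every critical point $\X$ of $F$ satisfies
\[
|e_\V(\X)|\le14d\,\omega/\delta,\qquad\text{where }\omega=K^3\Delta^{1/d}+\rho_0 .
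\]
\end{proposition}
\begin{proof}
We remove a few slices, which contribute little by \eqref{eq:slice}, and use the cut norm on the remainder. Note that $\av\W\le2$ and $\av(\D\W)\le\av\D+\Delta$ for every $\D$ as in Proposition~\ref{prop:slice}.

For $j\ge2$, let $(u_{j,a})_a$ be a basis of $\cU_j$ that is orthonormal for the normalized inner product. Expand
\[
\X=\sum_{\mathbf a=(a_2,\dots,a_d)}c_{\mathbf a}\otimes u_{2,a_2}\otimes\dots\otimes u_{d,a_d}.
\]
Put $L=K^{-2}\Delta^{-1/d}$. For $j\ge2$, let $\D_j$ be the indicator of $\sum_au_{j,a}(z_j)^2>L$. Markov's inequality gives $\av\D_j\le K^3\Delta^{1/d}$. Let $\D_1$ be the indicator of $\sum_{\mathbf a}c_{\mathbf a}(z_1)^2>1/\delta$. This sum is the mean square of the slice $z_1$ of $\X$, so \eqref{eq:slice} yields
\[
2\av\D_1\le2\delta\av(\D_1\X^2)\le\av\D_1+\Delta+2\rho_0 .
\]
It follows that $\av\D_j\le2\omega$ and $\av(\D_j\W)\le2\omega$ for every $j$. Another use of \eqref{eq:slice} gives $\av(\D_j(\W+1)\X^2)\le4\omega/\delta$.

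Let $\tilde\X=\X\prod_j(1-\D_j)$. The expression averaged in $e_\V(\X)$ is at most $(\W+1)(2\X^2+1)$ in absolute value. Hence
\[
|e_\V(\X)-e_\V(\tilde\X)|\le d(8\omega/\delta+4\omega)\le12d\,\omega/\delta .
\]
The tensor $\tilde\X$ is a sum of rank-one tensors whose sup norms add up to at most
\[
M=\delta^{-1/2}(K^2L)^{(d-1)/2}=\big(\delta^{-1}\Delta^{-(d-1)/d}\big)^{1/2}\ge1 .
\]
Entrywise products of rank-one tensors have rank at most one. Therefore $|e_\V(\tilde\X)|\le\Delta(M^2+2M)\le3\Delta^{1/d}/\delta$, and the claim follows since $d\ge2$.
\end{proof}

\subsection{Monotonicity of the gradient}\label{sec:mono}
In this subsection the data are $\eps$-representative for $\X^*$. We put
\begin{equation}\label{eq:params}
s_*=s(\X^*),\qquad \Z=\frac{\X^*}{1+\delta},\qquad 0<\tau\le\frac{s_*}8,\qquad \Lambda=\frac{dK}{\delta\tau},\qquad \eps\le\Lambda^{-C_0d},
\end{equation}
where $\tau$ is a free parameter and $C_0$ is a large absolute constant. Note that $\Lambda\ge16$. We write $a\lesssim b$ if $a\le\Lambda^{Cd}b$ for an absolute constant $C$ that does not depend on $C_0$. By enlarging $C_0$, any quantity $\lesssim\eps^{1/3}$ can be made smaller than any fixed power of $1/\Lambda$.

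Direct expansion gives
\begin{align}
F(\X)&=(1+\delta)\|\X-\Z\|^2+e_{\X^*}(\X)+\beta R(\X)+\mathrm{const},\label{eq:energy}\\
\Psi(\X)&=(1+\delta)(\X-\Z)+\Xi(\X),\qquad \Xi(\X):=(\W-1)\X-(\W\Y-\X^*).\label{eq:Xi}
\end{align}

\begin{defn}
Let $\Reg$ be the set of $\X\in\HT$ such that $s(\X)>\tau/2$ and every slice of $\X$ has mean square less than $3/\delta$. Let $\Reg_0=\{\X\in\Reg:\|\X-\Z\|<\delta\tau/32\}$.
\end{defn}
Both sets are open in $\HT$ and contain $\Z$.

\begin{proposition}\label{prop:regular}
For $\X,\X'\in\Reg$ and $\E=\X'-\X$,
\[
|e_{\X^*}(\X)|+\beta R(\X)\lesssim\eps,\qquad
\|P_\X\Xi(\X)\|\lesssim\eps^{1/3},\qquad
|\langle\Xi(\X),P_\X^\perp\E\rangle|\lesssim\eps^{1/3}\|\E\|^2 .
\]
\end{proposition}
\begin{proof}
Let $u_{j,a}$ be the left singular vectors of $\X$ in mode $j$, scaled so that $\|u_{j,a}\|=1$. The slice $z_j$ has mean square $\sum_a\sigma_a(X^{[j]})^2u_{j,a}(z_j)^2$. Hence $\sum_au_{j,a}(z_j)^2\le12/(\delta\tau^2)$, and
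\begin{equation}\label{eq:flat}
\|h\|_\infty\le2\Lambda\|h\|\qquad\text{for all }h\in\cU_j(\X).
\end{equation}
Since $\|\X\|^2\le3/\delta$, the tensor $\X$ is a sum of at most $K^d$ rank-one tensors with sup norms $\lesssim1$. This gives $|e_{\X^*}(\X)|\lesssim\eps$. Also $\beta R(\X)\le4K/(n\tau)^2\lesssim\eps$.

Give $h_1\otimes\dots\otimes h_d$ the weight $\min_{j\ne l}\|h_j\|\|h_l\|\prod_{k\ne j,l}\|h_k\|_\infty$. Let $|\A|_*$ be the infimum of the total weight over all decompositions of $\A$ into rank-one terms. We claim that
\begin{equation}\label{eq:dual}
|\langle\V,\A\rangle|\le7\eps^{1/3}|\A|_*\qquad\text{for }\V\in\{\W-1,\ \W\Y-\X^*\}.
\end{equation}
It suffices to take $\A$ of rank one with $\|h_j\|,\|h_l\|\le1$ and all other factors bounded by $1$. Split $h_j=h_j'+h_j''$, where $h_j''$ holds the entries of modulus greater than $\eps^{-1/3}$. Then $\av|h_j''|\le\eps^{1/3}$. Split $h_l$ in the same way, so that
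\[
h_j\otimes h_l=h_j'\otimes h_l'+h_j''\otimes h_l+h_j'\otimes h_l''.
\]
The first term contributes at most $\eps^{-2/3}\|\V\|_\square\le\eps^{1/3}$. Since $|\V|\le(\W-1)+2$, each of the other two contributes at most $\gamma(\W)+2\eps^{1/3}$. This proves \eqref{eq:dual}. The above decomposition of $\X$ shows that $|\X\A|_*\lesssim|\A|_*$, so
\[
|\langle\Xi(\X),\A\rangle|\lesssim\eps^{1/3}|\A|_* .
\]

It remains to show that $|\xi|_*\lesssim\|\xi\|$ for $\xi\in\mathcal{T}_\X\HT$ and that $|P_\X^\perp\E|_*\lesssim\|\E\|^2$. For a set $S$ of modes, let $\Pi_S=\prod_{j\in S}(I-Q_j)\prod_{j\notin S}Q_j$. These $2^d$ orthogonal projections sum to the identity.

If $|S|\le1$, then $|\Pi_S\A|_*\lesssim\|\A\|$ for every $\A$. This follows by expanding $\Pi_S\A$ in the vectors $u_{j,a}$ in $d-1$ modes outside $S$ and using \eqref{eq:flat}. If $|S|\ge2$, then $\Pi_S$ annihilates $\mathcal{T}_\X\HT$ by \eqref{eq:tangent}. The bound on $|\xi|_*$ follows. By \eqref{eq:curv}, we also get $|\Pi_SP_\X^\perp\E|_*\lesssim\|\E\|^2$ when $|S|\le1$.

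For $|S|\ge2$ we have $\Pi_SP_\X^\perp\E=\Pi_S\X'$. Expand $\X'$ in products of its own singular vectors $u'=u'_{j,a}$; there are at most $K^d$ coefficients, each bounded by $\|\X'\|$. By \eqref{eq:flat} for $\X$ and for $\X'$, the vectors $Q_ju'$ and $(I-Q_j)u'$ have sup norm at most $4\Lambda$. By \eqref{eq:subspace}, $\|(I-Q_j)u'\|\le2\|\E\|/\tau$. We use the latter bound in two modes of $S$ and the former in all other modes, and obtain $|\Pi_S\X'|_*\lesssim\|\E\|^2$.
\end{proof}

\begin{proposition}\label{prop:mono}
For all $\X,\X'\in\Reg_0$,
\[
\langle\grad F(\X')-\grad F(\X),\X'-\X\rangle\ge\delta\|\X'-\X\|^2 .
\]
\end{proposition}
\begin{proof}
Let $\E=\X'-\X$. By \eqref{eq:grad}, half of the left-hand side equals
\[
\langle\Psi(\X')-\Psi(\X),\E\rangle-\langle\Psi(\X'),P_{\X'}^\perp\E\rangle+\langle\Psi(\X),P_\X^\perp\E\rangle-\beta\langle\Gamma(\X')-\Gamma(\X),\E\rangle .
\]
The first term is $\av(\W\E^2)+\delta\|\E\|^2\ge\delta\|\E\|^2$. In the next two terms we insert \eqref{eq:Xi}. By \eqref{eq:curv}, the parts involving $\X'-\Z$ and $\X-\Z$ are each at most
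\[
2\cdot\frac{\delta\tau}{32}\cdot\frac2\tau\|\E\|^2=\frac\delta8\|\E\|^2
\]
in modulus. The parts involving $\Xi$ and $\Gamma$ are $\lesssim\eps^{1/3}\|\E\|^2$ by Propositions~\ref{prop:regular} and~\ref{prop:barrier}. Their sum is thus at most $\delta\|\E\|^2/4$ in modulus.
\end{proof}

\subsection{Convergence analysis}
\begin{thm}\label{thm:main}
Let $\lambda>0$, and let $\X_i=\phi(x_i)$ be generated as in Section~\ref{sec:ls} from an arbitrary $\X_0\in\HT$.
\begin{enumerate}
\item[(a)] We have $\sum_i\|g_i\|_2^2<\infty$ and $\sum_i\|\X_{i+1}-\X_i\|<\infty$. The limit $\X_\infty$ is a critical point of $F$ in $\HT$.

\item[(b)] Assume \eqref{eq:standing}, and let $\Delta\in(0,1]$ bound $\|(\W-1)\Y^r\|_\square$ for $r=0,1,2$. Then every critical point $\X$, and in particular $\X_\infty$, satisfies
\begin{equation}\label{eq:overfit}
\left|\,\|\X-\Y\|^2-\frac{\|P_\Omega\X-b\|_2^2}{pn}\right|\le\frac{15d}{\delta}\Big(K^3\Delta^{1/d}+4\sqrt d\,Kn^{-1/3}\Big).
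\end{equation}

\item[(c)] Assume \eqref{eq:standing}, and let the data be $\eps$-representative for $\X^*$, with $s_*,\Z,\tau,\eps$ as in \eqref{eq:params}. Then $F$ has exactly one critical point $\widehat\X$ with $s(\widehat\X)\ge\tau$. It is the unique global minimizer, and
\begin{equation}\label{eq:error}
\|(1+\delta)\widehat\X-\X^*\|\le2\big\|P_{\X^*}[(\W-1)\X^*]\big\|+\frac4\delta\big\|P_{\X^*}[\W(\Y-\X^*)]\big\|+\frac1n .
\end{equation}
It is also the only critical point in the set
\begin{equation}\label{eq:basin}
\Big\{\X\in\HT:\ F(\X)\le F(\Z)+\frac{s_*^2}{1+\delta}-2s_*\tau\Big\}.
\end{equation}
If $\X_0$ lies in this set, or more generally if $s(\X_\infty)\ge\tau$, then $\X_i\to\widehat\X$ R-linearly.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We follow \cite{AMA,SU}. In this part, the positive constants $c,C$ may depend on the whole problem. As in \cite{DH}, the regularizer makes $\{F\le F(\X_0)\}$ compact in $\HT$. The orthogonal parameters of its elements also form a compact set. Hence $\|g_i\|_2$ is bounded and comparable to $\|\grad F(\X_i)\|$, and $\|\X_{i+1}-\X_i\|\le Ca_i$, where $a_i=\alpha_i\|\eta_i\|_2$.

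Moreover, $\psi(a)=f(x_i+a\eta_i/\|\eta_i\|_2)$ is smooth with $|\psi''|\le C$ on an interval $[0,\bar a]$ independent of $i$. Since $\psi'(0)\le-\kappa\|g_i\|_2$, the function $\psi$ is strictly decreasing on $[0,\min\{\bar a,\kappa\|g_i\|_2/C\}]$. The second condition in \eqref{eq:ls} places $a_i/\theta$ beyond this interval, so $a_i\ge c\|g_i\|_2$. The other two conditions now give
\begin{equation}\label{eq:descent}
F(\X_i)-F(\X_{i+1})\ge c\,\|\grad F(\X_i)\|\,\max\big\{\|\grad F(\X_i)\|,\ \|\X_{i+1}-\X_i\|\big\}.
\end{equation}
Thus $\sum\|g_i\|_2^2<\infty$, and every accumulation point is critical.

Let $\X_\infty$ be an accumulation point and $r_i=F(\X_i)-F(\X_\infty)$, so that $r_i\downarrow0$. If some $r_i$ vanishes, the sequence is constant from then on. Suppose that none does. The function $F$ is analytic on $\HT$, because $\tr G_t^{-1}$ is a ratio of two coefficients of the characteristic polynomial of $X^{(t)}(X^{(t)})^T$, up to sign. The \L ojasiewicz inequality therefore gives $\mu\in(0,1)$ with $|F-F(\X_\infty)|^{1-\mu}\le C\|\grad F\|$ near $\X_\infty$. While $\X_i$ is in this neighbourhood,
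\[
r_i^\mu-r_{i+1}^\mu\ge\mu r_i^{\mu-1}(r_i-r_{i+1})\ge c\|\X_{i+1}-\X_i\| .
\]
Summing from an iterate close enough to $\X_\infty$ shows that the sequence never leaves the neighbourhood and has finite length.

(b) The left-hand side of \eqref{eq:overfit} equals $|e_\Y(\X)+\av((\W-1)\Y^2)|$. Apply Proposition~\ref{prop:uniform} with $\V=\Y$, and bound the last average by $\Delta$.

(c) Let $\X$ be critical with $s(\X)\ge\tau$. Then $n\beta R(\X)\le K\eps/\tau^2\le1$. Applying \eqref{eq:slice} to a single slice shows that its mean square is at most $2/\delta$. Hence $\X\in\Reg$. By \eqref{eq:grad}, \eqref{eq:Xi} and Propositions~\ref{prop:barrier} and~\ref{prop:regular},
\[
(1+\delta)\|P_\X(\X-\Z)\|=\|\beta\Gamma(\X)-P_\X\Xi(\X)\|\lesssim\eps^{1/3}.
\]
This is less than $\tau/2$, and $\|\Z\|\le1$. So \eqref{eq:global} gives $\|\X-\Z\|\lesssim\eps^{1/3}$, and $\X\in\Reg_0$. By Proposition~\ref{prop:mono}, there is at most one such critical point.

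Now let $\X$ be critical with $s(\X)<\tau$. Weyl's inequality gives $\|\X-\Z\|\ge s_*/(1+\delta)-\tau$. We apply Proposition~\ref{prop:uniform} with $\V=\X^*$ and $\Delta=\eps$, noting that $\eps^{1/d}\le\Lambda^{-C_0}$, and Proposition~\ref{prop:regular} at $\Z$. For $C_0$ large, they give
\[
|e_{\X^*}(\X)|+|e_{\X^*}(\Z)|+\beta R(\Z)<\tau^2 .
\]
By \eqref{eq:energy},
\[
F(\X)-F(\Z)>(1+\delta)\Big(\frac{s_*}{1+\delta}-\tau\Big)^2-\tau^2\ge\frac{s_*^2}{1+\delta}-2s_*\tau\ge\frac{s_*^2}4 .
\]
Thus $\X$ lies outside \eqref{eq:basin} and is not a global minimizer. A global minimizer exists by compactness. It must therefore be the unique critical point $\widehat\X$ with $s(\widehat\X)\ge\tau$.

Proposition~\ref{prop:mono} now yields
\begin{equation}\label{eq:eb}
\delta\|\X-\widehat\X\|\le\|\grad F(\X)\|\qquad\text{for all }\X\in\Reg_0 .
\end{equation}
At $\X=\Z$ we have $P_\Z=P_{\X^*}$ and
\[
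\Psi(\Z)=-\frac{\delta}{1+\delta}(\W-1)\X^*-\W(\Y-\X^*).
\]
Moreover $4\beta\|\Gamma(\Z)\|/\delta\le\sqrt K/(n^2\tau^3)\le1/n$. Inserting these facts into \eqref{eq:grad} and \eqref{eq:eb} proves \eqref{eq:error}.

Finally, under either of the last two hypotheses, $\X_\infty=\widehat\X$. Near this critical point, $F(\X)-F(\widehat\X)\le C\|\X-\widehat\X\|^2$. For large $i$, \eqref{eq:descent} and \eqref{eq:eb} then give
\[
r_i\ge r_i-r_{i+1}\ge c\delta^2\|\X_i-\widehat\X\|^2\ge c'r_i
\]
with $c'>0$. Hence $r_i$ and $\|\X_i-\widehat\X\|$ decay geometrically.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Missing points and missing receivers}\label{sec:random}
Fix a nonempty set $J$ of modes, and let $n_J=\prod_{j\in J}n_j$. A \emph{block} is the set of indices with prescribed coordinates in $J$. Let $\Omega$ contain each block independently with probability $p$, so that $m=pn_J$ blocks are observed on average. Taking all modes in $J$ gives randomly missing points. Taking $d=4$ and letting $J$ consist of the two receiver coordinates gives the missing receivers of \cite{DH}.

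Assume that $N\ge2$ and that $\Y$ has independent entries in $[-1,1]$, independent of $\Omega$, with variances at most $\nu^2$. A deterministic $\Y$ is allowed.

\begin{proposition}\label{prop:random}
There is an absolute constant $C_1$ for which the following hold.
\begin{enumerate}
\item[(i)] If $\Y$ is deterministic and $m\ge49dN$, then the hypothesis of Theorem~\ref{thm:main}(b) holds with $\Delta=7\sqrt{dN/m}$, with probability at least $1-6e^{-dN}$.
\item[(ii)] If $\mathbb{E}\Y=\X^*\in\HT$ and $m\ge\Lambda^{C_1d}N\log N$, then the hypothesis of Theorem~\ref{thm:main}(c) holds with probability at least $1-N^{-2}$. For each $u>0$, outside a further event of probability at most $2u^{-2}$,
\[
\|(1+\delta)\widehat\X-\X^*\|\le2u\sqrt{\frac{\dim\HT}{m}}+\frac{4u\nu}{\delta}\sqrt{\frac{\dim\HT}{pn}}+\frac1n .
\]
\item[(iii)] In the setting of (ii), let $|J|=2$ and $j\in J$. Construct $\X_0$ from $\W\Y$ as follows. Truncate the SVD in mode $j$ to rank $k_j$, and apply the hierarchical SVD with ranks $(k_t)$. Then set to zero, simultaneously, all slices of mean square greater than $2$, and divide by $1+\delta$. With probability at least $1-2N^{-2}$, the iterates started at $\X_0$ converge R-linearly to the global minimizer.
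\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:random}. The factor that is exponential in $d$ enters the sample requirement in (ii), but not the error bound.

\subsection{Sharpness}
In the following examples all ranks are one, $n_j=N$ is large, and $p=1$. Then $\X$ is critical exactly when
\begin{equation}\label{eq:rankone}
P_\X\big[\W(\X-\Y)+\delta'\X\big]=0,\qquad \delta'=\delta\big(1-n^{-2}\|\X\|^{-4}\big).
\end{equation}
For fixed $\|\X\|$ and large $N$, we have $0\le\delta'\le\delta$.

\emph{The energy threshold.} Observe all entries of $\Y=\X^*=1$, so that $s_*=1$. Let $\X=c\,h^{\otimes d}$ with $\av h=0$, $\|h\|=1$ and $c^4=q\beta/(1+\delta)$. Then $P_\X\Y=0$ and $\delta'=-1$, so $\X$ is critical. We have $F(\X)=1+O(1/n)$ and $F(\Z)=\delta/(1+\delta)+O(n^{-2})$. The term $s_*^2/(1+\delta)$ in \eqref{eq:basin} therefore cannot be multiplied by any constant greater than one.

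\emph{The exponent $1/d$.} Let $S\subset\{1,\dots,N\}$ have relative size $\mu\le1/2$, and let $\Omega$ be the complement of $S^d$. We may then take $\Delta=\mu^d$. Let $e_1$ and $e_0$ be the indicators of $S$ and its complement, scaled to unit norm. Put
\[
\X=c\,(e_0+we_1)^{\otimes d},\qquad
\Y=y_0\,e_0^{\otimes d}+y_1\sum_{j=1}^de_0^{\otimes(j-1)}\otimes e_1\otimes e_0^{\otimes(d-j)} .
\]
Let $a=c(1+\delta')(1+w^2)^{d-1}$. Contracting with $e_0+we_1$ in $d-1$ modes shows that \eqref{eq:rankone} holds for
\[
y_1=aw-cw^{2d-1},\qquad y_0=a-(d-1)wy_1 .
\]
The left-hand side of \eqref{eq:overfit} is then $c^2w^{2d}$. For $w=1$ we have $|y_0|,|y_1|\le d2^dc$, so the choice $c^2=\mu/(d^28^d)$ ensures $\|\Y\|_\infty\le1$. The resulting gap is $\Delta^{1/d}/(d^28^d)$, so the exponent in \eqref{eq:overfit} is optimal for every $d$.

\emph{The factor $1/\delta$.} In the same construction take $d=2$, $w=\delta^{-1/2}$ and $\mu\le\delta/2$. Then $|y_1|\le3cw$ and $|y_0|\le4cw^2$, so $c=\sqrt{\mu\delta}/8$ ensures $\|\Y\|_\infty\le1$. The gap is $\Delta^{1/2}/(64\delta)$. Thus \eqref{eq:overfit} cannot hold uniformly as $\lambda\to0$.

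\section{Conclusions and discussion}
The Gramian regularizer was designed to keep the iterates away from the boundary of $\HT$. We have shown that it also controls the slices of every critical point. Consequently the limit of the CG method does not overfit, whatever the start. For representative low-rank data, this limit either has a nearly singular Gramian or is the global minimizer, and the first alternative is excluded below a sharp energy threshold.

Some limitations remain. The regularizer introduces a bias, so we obtain the error bound \eqref{eq:error} rather than exact recovery. Part (c) assumes that the ranks are known, and its sample requirement is exponential in $d$. When three or more modes are subsampled, we do not construct a point of \eqref{eq:basin}; there is evidence of a computational obstruction for noisy completion at such small sample sizes \cite{BM}.

\appendix
\section{Proof of Proposition~\ref{prop:random}}\label{app:random}
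We use the following form of Bernstein's inequality \cite[Thm.~1.6]{T}. Let $M_y$ be independent, centered $a\times a'$ matrices with $\|M_y\|_{\rm op}\le M$. Suppose that $\sum\mathbb{E}M_yM_y^T$ and $\sum\mathbb{E}M_y^TM_y$ have norm at most $v$. Then
\[
\mathbb{P}\Big(\big\|\textstyle\sum_yM_y\big\|_{\rm op}\ge r\Big)\le(a+a')\exp\Big(-\dfrac{r^2/2}{v+Mr/3}\Big).
\]
Below, $y$ indexes the blocks, $1_y$ is the indicator of a block, and $\chi_y\in\{0,1\}$ records whether it is observed.

\begin{proof}
(i) Fix a rank-one tensor $\A$ with entries $\pm1$. Then $\langle\W\Y-\mathbb{E}\Y,\A\rangle$ is a sum over the blocks of independent centered scalars, with $M=2/m$ and $v=1/m$. With probability at least $1-2e^{-3dN}$, its modulus is at most $\sqrt{6dN/m}+4dN/m$. The cut norm is attained at one of at most $2^{dN}$ such tensors. Hence, for $m\ge dN$,
\begin{equation}\label{eq:cut}
\mathbb{P}\big(\|\W\Y-\mathbb{E}\Y\|_\square>7\sqrt{dN/m}\big)\le2e^{-dN}.
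\end{equation}
This holds for random $\Y$ as well. Applying it to $1$, $\Y$ and $\Y^2$ proves (i).

(ii) The mean of a slice of $\W$ is a binomial variable divided by its expectation, and that expectation is at least $m/N$. By Chernoff's bound, all these means are at most $2$ except with probability $dNe^{-m/(3N)}$.

Fix $j\ne l$. The mean of $h(z_j)$ over the block $y$ is $\langle a_y,h\rangle$, where $a_y=n_j1_{\{y_j\}}$ if $j\in J$ and $a_y=1$ otherwise. We have $\|a_y\|^2\le N$, and $n_J^{-1}\sum_y\langle a_y,h\rangle^2\le\|h\|^2$ by Jensen's inequality. Define $a_y'$ in the same way for mode $l$. The bilinear form in the definition of $\gamma(\W)$ is
\[
\frac1m\sum_y(\chi_y-p)\langle a_y,h\rangle\langle a'_y,h'\rangle .
\]
Bernstein's inequality applies with $M=v=N/m$. Together with the previous paragraph, it shows that with probability at least $1-N^{-3}$ the slice condition holds and $\gamma(\W)\le C\sqrt{N\log(dN)/m}$. The two cut norms are bounded by \eqref{eq:cut}, and $1/n\le1/m$. For $C_1$ large, the data are therefore $\eps$-representative with $\eps=\Lambda^{-C_0d}$. The failure probability is at most $N^{-3}+4e^{-dN}\le N^{-2}$.

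The tensors $1_y\X^*$ are mutually orthogonal and have squared norm at most $1/n_J$. Since $P_{\X^*}$ has trace $\dim\HT$,
\[
\mathbb{E}\big\|P_{\X^*}[(\W-1)\X^*]\big\|^2\le\frac1p\sum_y\|P_{\X^*}[1_y\X^*]\|^2\le\frac{\dim\HT}m .
\]
The entries of $\W(\Y-\X^*)$ are centered and uncorrelated, with variances at most $\nu^2/p$. In the same way, $\mathbb{E}\|P_{\X^*}[\W(\Y-\X^*)]\|^2\le\nu^2\dim\HT/(pn)$. Markov's inequality and \eqref{eq:error} complete the proof of (ii).

(iii) Let $J=\{j,l\}$ and $M_y=(1_y(\W\Y-\X^*))^{[j]}$. This matrix is supported on the row $y_j$ and the columns with $z_l=y_l$. It satisfies $\|M_y\|_F\le2/(p\sqrt{n_J})\le2N/m$ and $\mathbb{E}\|M_y\|_F^2\le1/m$. Both variance matrices are block diagonal, with at most $N$ terms in each block, so $v\le N/m$. As $\log n\le d\log N$, Bernstein's inequality gives
\[
\|(\W\Y-\X^*)^{[j]}\|_{\rm op}\le C\sqrt{dN\log N/m}\le\eps
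\]
with probability at least $1-N^{-2}$.

On this event, the truncated SVD is within $2\sqrt{2K}\eps$ of $\X^*$. The hierarchical SVD returns a tensor $\A$ with ranks at most $k_t$, whose approximation error is within a factor $C\sqrt d$ of the best possible \cite{G}. Hence $\|\A-\X^*\|\lesssim\eps$. On a deleted slice, the root mean square of $\A$ exceeds $\sqrt2$, while that of $\X^*$ is at most $1$. So the norm of $\A$ on that slice is at most four times that of $\A-\X^*$. The deletion therefore multiplies the error by at most $1+4d$, and it increases no rank.

We conclude that $\|\X_0-\Z\|\lesssim\eps$, and Weyl's inequality gives $\X_0\in\Reg$. If the data are also $\eps$-representative, then \eqref{eq:energy} and Proposition~\ref{prop:regular} give $F(\X_0)-F(\Z)\lesssim\eps$. Thus $\X_0$ lies in \eqref{eq:basin}, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

\end{document}
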